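# Exponential lower bounds for constraint generation in path coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Sørensen compute least core payoffs of cost-based generalizations of simple games by the ellipsoid method, with a minimum weight winning coalition as the separating constraint. We show that plain constraint generation with the same oracle can need exponentially many iterations, however ties are broken. For simple games with a linear-time oracle, this holds when the method starts from a cheapest winning coalition. For cost-based edge and vertex path coalitional games and their duals, it holds from a prescribed initial family of linear size, and no tie occurs during the exponentially many iterations.

## 1 Introduction

In a *path coalitional game* the players own the edges or vertices of a network, and a coalition wins if it connects the source $s$ to the sink $t$. In the *cost-based generalization*, a winning coalition earns a reward minus the cost of its cheapest winning subset. Aziz and Sørensen [2] proved that, for any simple game, a polynomial-time algorithm for minimum weight winning coalitions gives one for the least core of the cost-based generalization. Their proof uses the ellipsoid method, and they ask whether purely combinatorial algorithms can do the same work.

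The usual way to avoid the ellipsoid method is *constraint generation*. One solves the least core program for the coalitions found so far, adds the coalition with the largest deficit, and repeats. For paths, this is column generation in the manner of Ford and Fulkerson [6], seen from the dual side. If it ran in polynomial time, the algorithm of [2] could be replaced by a short loop around a shortest path routine and an LP solver.

We show that it does not. A slow run is easy to produce if an adversary may choose among optimal solutions (Section 5), but such a run says little about an implementation with its own tie-breaking rule. Our main bounds hold for every rule.

**Contribution:**

- We construct cost-based generalizations of simple games with $n$ players and a linear-time oracle on which every run that starts from a cheapest winning coalition has $2^{\Omega(n)}$ iterations (Theorem 1). These are series-parallel path games in which a player owns up to four edges.
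- With one edge per player, we obtain $2^{\Omega(m)}$ iterations on planar graphs with $m$ edges, starting from a prescribed family of $O(m)$ paths (Theorem 2). In each of these iterations the LP solution and the shortest path are unique, and the largest deficit is almost the worst that any payoff can have.
- From the same initial family, the bound holds for vertex games and for both dual games (Theorem 3). It survives deleting slack constraints, or adding exponentially many shortest paths per iteration (Corollary 1).
- The double oracle algorithm, started from prescribed strategy sets of polynomial size, needs exponentially many iterations on an extensive-form game under every tie-breaking rule (Corollary 2).

These bounds concern the method. The least cores themselves remain computable in polynomial time by [2].

## 2 Related work

Fang et al. [5] computed the nucleolus of path coalitional games without costs, and Baïou and Barahona [3] gave a combinatorial algorithm for the nucleolus of shortest path games. Both use the structure of network flows. Constraint generation needs only the oracle. It was applied to cooperative games by Hallefjord et al. [8] and recently to the least core by Harris et al. [9]. Its two-sided version, the double oracle algorithm [13], is a standard tool for network security games [10].

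Two earlier lower bounds are closest to ours. Constraint generation is a case of Kelley's method [11], for which an exponential example appears in [14, Section 3.3]. That example uses a non-polyhedral function and a particular choice among optimal solutions. Zhang and Sandholm [16] proved exponential bounds for the double oracle algorithm. Their bounds for partially observable stochastic games hold for all tie-breaking rules, while those for extensive-form games need adversarial tie-breaking. Corollary 2 removes that need, at the price of prescribed initial strategy sets. We know of no earlier superpolynomial bound for constraint generation on a least core or network flow program that is independent of tie-breaking.

Making an algorithm simulate a counter goes back to Klee and Minty [12] and, for flows, to Zadeh [15]. De Loera et al. [4] gave an exponential example for Wolfe's method. Our program has only $0/1$ coefficients, so it has to produce its own exponentially graded quantities. That $0/1$ systems can do this is known from Graham and Sloane [7] and Alon and Vũ [1]. We use a simple recurrence in their spirit.

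## 3 Preliminaries

### 3.1 Games

We write $x(S)=\sum_{p\in S}x_p$. A *simple game* on a player set $N$ is a family of *winning* coalitions that is closed under supersets and contains $N$ but not $\emptyset$. In its *dual*, $S$ wins if $N\setminus S$ loses in the original game.

**Definition 1 (Cost-based generalization).** Given a simple game, costs $c\in\mathbb R_+^N$ and a reward $r$, put $v^c(S)=r-\min\{c(S'):S'\subseteq S\text{ winning}\}$ for winning $S$, and $v^c(S)=0$ otherwise. We write $V=v^c(N)$ and assume $V>0$.

**Definition 2 (Path coalitional games).** In an EPCG the players are the edges of a graph. In a VPCG they are the vertices other than $s$ and $t$. A coalition wins if it provides an $s$-$t$ path. The superscript $D$ denotes the dual, and the prefix C denotes the cost-based generalization.

Parallel edges are allowed. A *bundle* is a set of parallel edges.

### 3.2 Least core and constraint generation

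A *payoff* is a vector $x\ge0$ with $x(N)=V$. The *deficit* of $S$ is $v^c(S)-x(S)$, which is at most $V$. The *least core* consists of the payoffs that minimize the largest deficit.

The largest deficit is always attained by a minimal winning coalition $P$. Its deficit is $r-(x+c)(P)$, and we call $(x+c)(P)$ its *length*. For a nonempty family $\mathcal W$ of minimal winning coalitions, consider

$$
\mathrm{LP}(\mathcal W):\qquad \max\ \alpha\quad\text{s.t.}\quad (x+c)(P)\ge\alpha\ \ (P\in\mathcal W),\quad x\ge0,\quad x(N)=V .
$$

When $\mathcal W$ contains all minimal winning coalitions, the optimal vectors $x$ form the least core.

**Definition 3 (Constraint generation).** Start from a family $\mathcal W$. An *iteration* finds an optimal solution $(x,\alpha)$ of $\mathrm{LP}(\mathcal W)$ and a minimal winning coalition $P$ of least length. It stops if $(x+c)(P)\ge\alpha$, and otherwise adds $P$ to $\mathcal W$. In a *cold start*, the initial family consists of one cheapest minimal winning coalition.

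A *packing* assigns weights $y_P\ge0$ to coalitions so that the *load* $\sum_{P\ni p}y_P$ of every player $p$ is at most $1$. Every packing on $\mathcal W$ and every feasible $(x,\alpha)$ satisfy

$$
V\ \ge\ \sum_P y_P\,x(P)\ \ge\ \sum_P y_P\,(\alpha-c(P)). \tag{1}
$$

Equality holds throughout exactly when $x$ vanishes on all players of load below $1$ and all coalitions of positive weight have length $\alpha$.

## 4 Constraint generation for path coalitional game variants

We first describe a system of coalitions that makes the method count. We then realize it in a general simple game and in path games.

For $K\ge1$ put

$$
D=4^{K+2},\qquad M=2^{K+3}D,\qquad J=8K+8,\qquad b_j=4^{K+2-j},\qquad \rho_j=2^{4j-J}.
$$

With $1\le j\le K$, $1\le\ell\le J$ and $i\in\{1,2,3\}$, the *named players* are

- the *switches* $e_0$ and $e_{j,i}$;
- the *links* $a_{j,1},a_{j,2}$;
- the *rungs* $h_{\ell,i}$;
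- the *guards* $g_i,g_i'$.

Each switch has a *discount*: $d(e_0)=d(e_{j,1})=1$ and $d(e_{j,2})=d(e_{j,3})=b_j$. The discounts sum to less than $D$.

The *frame* $\mathcal F$ consists of $O(K)$ coalitions, whose named players are as follows.

- $H_{\ell,i}$ has the two rungs $h_{\ell,i'}$ with $i'\ne i$, and $h_{\ell+1,i}$ if $\ell<J$. It also has $e_{j,i}$ if $\ell=J-4j$ for some $1\le j\le K$, it has $e_0$ and $g_i$ if $\ell=J$, and it has $g_i'$ if $\ell=2$.
- $L_{j,1},\dots,L_{j,4}$ have $\{e_{j,1},a_{j,1}\}$, $\{a_{j,1},e_{j,2}\}$, $\{e_{j,2},a_{j,2}\}$ and $\{a_{j,2},e_{j,3}\}$, respectively.
- $U_i$ has $\{g_i,g_i'\}$.

Put $y_\ell=(1-(-1/2)^\ell)/3$. Then $y_0=0$, $y_2=1/4$, and for $\ell\ge1$ we have $2y_\ell+y_{\ell-1}=1$ and $1/4\le y_\ell\le1/2$.

The *base packing* gives weight $y_\ell$ to $H_{\ell,i}$, weights $\frac23,\frac13,\frac13,\frac23$ to $L_{j,1},\dots,L_{j,4}$, and weight $1-y_J$ to $U_i$. Its loads on the named players are:

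| rungs, links, $g_i$ | $e_{j,i}$ | $e_0$ | $g_i'$ |
|---|---|---|---|
| $1$ | $1-\rho_j/3$ | $1-\rho_0$ | $11/12+\rho_0/3$ |

Let $Y$ be its total weight, and let $Y_U=3(1-y_J)$ be the weight of the $U_i$. Note that $Y\ge Y_U+1$.

**Definition 4 (Counter game).** A *counter game* with *toll* $T\ge0$ is a cost-based generalization with the following properties.

1. Its minimal winning coalitions include the frame and, for each set $S$ of switches, a coalition $Q(S)$ whose named players are exactly $S$.
2. An unnamed player that lies in a frame coalition lies in no other frame coalition and in no $Q(S)$.
3. For some $c_0$, we have $c(Q(S))=c_0-d(S)$ and $c(U_i)=c_0+1-T+M$. Every other frame coalition costs $c_0+1-T$.
4. The reward is chosen so that $V=Y(M+1+T)-Y_UM$.

The states of the counter are words $w=w_K\cdots w_1w_0$. Define lists of words by

$$
\Lambda_0=(1),\qquad \Lambda_k=\bigl(3\Lambda_{k-1},\ \ 2\,0^k,\ \ 0\Lambda_{k-1}\bigr),
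$$

where $3\Lambda$ and $0\Lambda$ prefix that letter to each word of $\Lambda$. For example, $\Lambda_2=(331,320,301,200,031,020,001)$. The list $\Lambda_K$ has $2^{K+1}-1$ words.

Each word has exactly one letter from $\{1,2\}$. We call its position the *pivot*. The letters to its left are $3$ or $0$, and those to its right are $0$.

The set $S_w$ contains $e_{j,1},e_{j,2},e_{j,3}$ if $w_j=3$, contains $e_{j,2},e_{j,3}$ if $w_j=2$, and contains $e_0$ if $w_0=1$. It contains no other switch. Write $Q_w=Q(S_w)$, and let $\mathcal W_w$ consist of the frame and all $Q_u$ with $u$ before $w$ in $\Lambda_K$.

Informally, the links force the three switches of digit $j$ to receive a common payoff $z_j$. The rungs make an increase of $z_j$ use up the total payoff at rate $\rho_j$, and the guards cap $z_0$ at $M$. The letter $2$ is what removes ties. Its constraint raises a digit so far that the constraints holding up the lower digits become slack, and those digits fall back to zero.

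**Lemma 1.** *In a counter game, for each $w\in\Lambda_K$, the program $\mathrm{LP}(\mathcal W_w)$ has exactly one optimal solution $(x,\alpha)$. It satisfies $\alpha>c_0$, and $x$ vanishes on the unnamed players. Moreover $x_e\le d(e)-\frac13$ for $e\in S_w$, and $x_e\ge d(e)+\frac13$ for every other switch.*

*Proof.* Let $k$ be the pivot of $w$. Write $\alpha=c_0+\theta$ and $\beta=\theta-1+T$. The coalition constraints become

$$
x(H_{\ell,i})\ge\beta,\quad x(L_{j,i})\ge\beta,\quad x(U_i)\ge\beta-M,\quad x(Q_u)-d(S_u)\ge\theta .
$$

We construct a feasible solution and then a packing that certifies it.

**The switches.** Let $\theta\in[M+1,M+2]$, to be fixed below. Then $\beta\ge M$. For $j\ge k$, put $\Delta_j=\sum_{j'>j,\ w_{j'}=3}(1+2b_{j'})$. Each switch of digit $j$ receives $z_j$, defined as follows. For $j>k$,

$$
z_j=0\ \text{ if }w_j=3,\qquad z_j=b_j+\frac{\theta+\Delta_j}{2}\ \text{ if }w_j=0 .
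$$

If $k=0$, put $z_0=0$. If $k\ge1$, put

$$
z_k=\frac{\theta-M+2+\Delta_k+2b_k}{3},\qquad z_j=b_j+\frac{M-1}{2}\ \ (1\le j<k),\qquad z_0=M .
$$

For $k\ge1$ we have $\Delta_k\le K-k+\frac23b_k$ and $b_k\ge16$. Hence $z_k>2$ and

$$
3(b_k-z_k)\ \ge\ \tfrac13b_k-4-(K-k)\ \ge\ \tfrac43 .
$$

This gives the claimed comparisons with the discounts at the pivot. At the other digits they are immediate. Also, $z_j\le M/2+D\le5\beta/8$ for all $j\ge1$.

**The other players.** Give $\beta-z_j$ to both links of digit $j$, give $\beta-M$ to each $g_i$, and give $0$ to each $g_i'$ and each unnamed player. Each rung of level $\ell$ receives $h_\ell$, where

$$
h_J=\frac{M-z_0}{2},\qquad h_\ell=\frac{\beta-h_{\ell+1}-\zeta_\ell}{2}\quad(\ell<J).
$$

Here $\zeta_\ell=z_j$ if $\ell=J-4j$ with $1\le j\le K$, and $\zeta_\ell=0$ otherwise. All frame constraints are now tight.

We check that $h_\ell\in[0,\beta/2]$. This holds for $h_J$, and a step with $\zeta_\ell=0$ preserves it. Three consecutive such steps lead into $[5\beta/16,\,3\beta/8]$. Every step with $\zeta_\ell\neq0$ follows three such steps and has $\zeta_\ell\le5\beta/8$, so it preserves the property too. Thus $x\ge0$.

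**The total payoff.** Summing the frame equations with the base weights gives $x(N)=Y\beta-Y_UM+\sum_{j=0}^K\rho_jz_j$. Therefore

$$
x(N)-V=Y(\theta-M-2)+\sum_{j=0}^K\rho_jz_j .
$$

The last sum lies between $0$ and $2\rho_KM\le1\le Y$. So the right side is nonpositive at $\theta=M+1$ and nonnegative at $\theta=M+2$. By continuity we can fix $\theta$ with $x(N)=V$.

**The earlier words.** In $x(Q_u)-d(S_u)$, position $j$ contributes

$$
3z_j-1-2b_j,\qquad 2(z_j-b_j),\qquad z_0-1,\qquad 0
$$

for the letters $3,2,1,0$, respectively. By the definition of $\Lambda_K$, every word before $w$ is of one of three kinds.

(a) It is $A_j=w_K\cdots w_{j+1}\,2\,0^j$ for some $j>k$ with $w_j=0$. Its value is $-\Delta_j+2(z_j-b_j)=\theta$, so its constraint is tight.

(b) It begins with $w_K\cdots w_{j+1}3$ for such a $j$. Its value is at least $3z_j-D\ge3\theta/2-D\ge\theta$.

(c) We have $k\ge1$, and it begins with $w_K\cdots w_{k+1}3$. This prefix contributes $-\Delta_k+3z_k-1-2b_k=\theta-(M-1)$. The rest of the word has a nonzero letter, and each such letter contributes at least $M-1$. So the constraint holds. It is tight for

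$$
B_j=w_K\cdots w_{k+1}\,3\,0^{k-1-j}\,2\,0^j\ \ (1\le j<k),\qquad B_0=w_K\cdots w_{k+1}\,3\,0^{k-1}\,1 .
$$

Hence $(x,\alpha)$ is feasible.

**The certificate.** Give weight $\rho_j/2$ to each $Q_{A_j}$. If $k\ge1$, give weight $\rho_j/2$ to $Q_{B_j}$ for $1\le j<k$, and give $Q_{B_0}$ the weight

$$
\lambda=\frac{\rho_k}{3}-\sum_{j=1}^{k-1}\frac{\rho_j}{2}.
$$

Since $\rho_{j+1}=16\rho_j$, we have $\lambda>0.3\rho_k>\rho_0$. All these weights together are less than $1/100$.

For $j\ge1$, let $\tau_{j,i}$ be the load they put on $e_{j,i}$, and put $\tau_j=\tau_{j,1}+\tau_{j,2}+\tau_{j,3}$. There are three cases.

- If $w_j=0$, only $A_j$ or $B_j$ contributes, so $\tau_j=\rho_j$.
- If $j=k$, exactly the words $B_0,\dots,B_{k-1}$ contribute. Their total weight is $\rho_k/3$, so again $\tau_j=\rho_j$.
- If $w_j=3$, only words of index less than $j$ contribute, so $\tau_j\le3\sum_{j'<j}\rho_{j'}<\rho_j$.

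Now add the base packing, with two changes.

First, put $q_i=\frac23+\frac{\tau_j}{3}-\tau_{j,i}$, so that $q_1+q_2+q_3=2$. Give $L_{j,1},\dots,L_{j,4}$ the weights $q_1,\ 1-q_1,\ 1-q_3,\ q_3$. The links keep load $1$, and $e_{j,i}$ has load

$$
\frac{1-\rho_j}{3}+q_i+\tau_{j,i}=1-\frac{\rho_j-\tau_j}{3}.
$$

Second, if $k\ge1$, lower the weight of each $H_{J,i}$ from $(1-\rho_0)/3$ to $(1-\lambda)/3$, and raise the weight of $U_i$ by the same amount. Then $e_0$ and the $g_i$ have load $1$. The rungs of level $J$ have load below $1$, and $g_i'$ has load $11/12+\lambda/3<1$.

All weights lie in $(0,1)$. By property 2, every unnamed player has load below $1$. So we have a packing, and its players of load below $1$ are exactly:

- the unnamed players and the $g_i'$;
- the switches of the digits with $w_j=3$;
- $e_0$ if $k=0$, and the rungs of level $J$ if $k\ge1$.

The payoff $x$ vanishes on all of them, and every coalition of positive weight is tight. Thus (1) holds with equality, and $(x,\alpha)$ is optimal.

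**Uniqueness.** Any optimal solution also gives equality in (1). So it vanishes on the players just listed, and it makes the frame and all $Q_{A_j},Q_{B_j}$ tight.

The equations for $L_{j,1},\dots,L_{j,4}$ give the three switches of digit $j$ a common payoff. This payoff is zero if $w_j=3$. If $j>k$ and $w_j=0$, it is determined by $A_j$. The equation for $U_i$ determines the payoff of $g_i$.

If $k=0$, then $z_0=0$. If $k\ge1$, the equation for $H_{J,i}$ gives $z_0=M$. Then $B_0$ determines $z_k$, and $B_j$ determines $z_j$ for $1\le j<k$.

The links are now determined. So are the rungs, from level $J$ downwards, because three numbers are determined by their three pairwise sums. ∎

Our first application is in the general setting of [2, Theorem 1]. A large toll forces the method to collect the whole frame before it meets any $Q(S)$.

**Theorem 1.** *For every $K\ge1$ there is a cost-based generalization of a simple game with $O(K)$ players, and with rational costs and reward of $O(K\log(K+1))$ bits, that has the following properties.*

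1. *A minimum weight winning coalition can be found with $O(K)$ arithmetic operations.*
2. *Every run of constraint generation from a cold start has at least $2^{K+1}-1$ iterations.*
3. *The game is a series-parallel path game in which each player owns at most four edges.*

*Proof.* Add to the named players a twin $\bar e$ of each switch $e$, a toll player, and one private player for each frame coalition. Let $n$ be the number of players. The coalition $Q(S)$ consists of $S$, the twins of the switches outside $S$, and the toll player. A coalition wins if it contains a frame coalition or some $Q(S)$. None of these coalitions contains another.

A twin costs $D$, a switch $e$ costs $D-d(e)$, every other named player costs $1$, and the toll player costs $T$. Thus $c_0=T+(3K+1)D$. Give the private players the positive costs that make property 3 of Definition 4 hold. The largest cost of a frame coalition is then $c^*=(3K+1)D+1+M$, which does not depend on $T$. Put

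$$
\kappa=(n!)^{-2},\qquad T=1+4Y^2(M+1+c^*)/\kappa ,
$$

and choose the reward according to property 4. This is a counter game, and $T\le V/Y\le T+M+1$.

To find a minimum weight winning coalition, compare the frame coalitions with the $Q(S)$ that takes the lighter player from each pair $\{e,\bar e\}$.

For the network, join $s$ to $t$ by one branch for each frame coalition, with one edge for each member. Add a last branch consisting of the toll edge followed by the bundles $\{e,\bar e\}$. Each player owns at most four edges. It remains to prove assertion 2.

**The whole frame is needed.** Let $\nu(\mathcal W)$ be the largest total weight of a packing on $\mathcal W$. Define $x^\circ$ by giving $1$ to the links and the $g_i$, giving $h_J^\circ=0$ and $h_\ell^\circ=(1-h_{\ell+1}^\circ)/2$ to the rungs, and giving $0$ to everyone else. Every frame coalition has $x^\circ(P)=1$, and the base packing has load $1$ wherever $x^\circ>0$. By LP duality, $\nu(\mathcal F)=Y$. Moreover, every packing on $\mathcal F$ of weight $Y$ has load $1$ on the links, the $g_i$ and the rungs of levels below $J$.

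Such a packing uses every frame coalition:

- By induction on $\ell$, it gives $H_{\ell,i}$ weight $y_\ell$ for $\ell<J$.
- The guard $g_i'$ then limits $U_i$ to weight $3/4$, and the rungs of level $J$ limit $H_{J,i}$ to weight $3/4$. These two weights sum to $1$, so both are positive.
- Each $L_{j,i}$ shares its switch with a coalition of weight at least $1/4$, so it has weight at most $3/4$. The two weights at a link sum to $1$, so both are positive.

Therefore $\nu(\mathcal W)<Y$ for every proper subfamily $\mathcal W$ of $\mathcal F$. By Cramer's rule both numbers have denominators at most $n!$, so $\nu(\mathcal W)\le Y-\kappa$.

**The frame is generated first.** Every $Q(S)$ costs more than $T>c^*$, so a cold start begins with a frame coalition. Let $\mathcal W$ be a nonempty proper subfamily of $\mathcal F$, and let $(x,\alpha)$ be any optimal solution of $\mathrm{LP}(\mathcal W)$. Scaling a minimum fractional cover of $\mathcal W$ to total $V$ shows that

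$$
\alpha\ \ge\ V/\nu(\mathcal W)\ \ge\ T(1+\kappa/Y).
$$

Suppose that every frame coalition had length at least $T$. The base weights $y_P$ are at least $1/4$, and $\mathcal W$ is nonempty, so

$$
\frac{T\kappa}{4Y}\ \le\ \sum_{P\in\mathcal F}y_P\bigl((x+c)(P)-T\bigr)\ \le\ V+Yc^*-YT\ \le\ Y(M+1+c^*).
$$

This contradicts the choice of $T$. Hence some frame coalition has length below $T<\alpha$. Since every $Q(S)$ has length above $T$, the iteration adds a new frame coalition. Every run therefore reaches $\mathcal W=\mathcal F$.

**Counting.** The frame is $\mathcal W_w$ for the first word $w$. Whenever $\mathcal W=\mathcal W_w$, Lemma 1 shows that the length of $Q(S)$ is

$$
c_0+\sum_{e\in S}(x_e-d(e)). \tag{2}
$$

This is uniquely minimized by $S=S_w$, where it is less than $c_0<\alpha$. The frame coalitions have length at least $\alpha$. So the iteration adds $Q_w$, and the run passes through all of $\Lambda_K$. ∎

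With one edge per player, frame paths that share an edge can be recombined into new paths. The next construction ensures that such paths are never shortest.

**Theorem 2.** *For every $K\ge1$ there is a C-EPCG with $O(K)$ edges and rational data of $O(K)$ bits, together with a family $\mathcal F$ of $O(K)$ paths, such that constraint generation started from $\mathcal F$ adds a path in each of its first $2^{K+1}-1$ iterations. In each of these iterations:*

1. *the optimal LP solution and the shortest path are unique;*
2. *the payoff leaves some path a deficit of at least $(1-2^{-K})V$.*

*The graph is planar with $s$ and $t$ on the outer face, and it may be taken undirected or directed acyclic. With $O(K^2)$ edges, it may instead be taken to be a series of bundles.*

*Proof.* Order the $n_0=O(K)$ named players in groups $\ell=1,\dots,J$. Group $\ell$ contains the rungs of level $\ell$, the switches and guards of $H_{\ell,1},H_{\ell,2},H_{\ell,3}$, and the links of digit $j$ if $\ell=J-4j$. Each group has at most eight players. Apart from the three $U_i$, every frame coalition has its named players in at most two consecutive groups.

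**The graph.** Take vertices $s=v_0,v_1,\dots,v_{n_0+2}=t$, with a *plain* edge between each consecutive pair. The $p$-th named player is a second edge from $v_p$ to $v_{p+1}$. Complete each frame coalition to an $s$-$t$ path using new *private* edges:

- one from $s$ to the start of its first named edge;
- one from the end of its last named edge to $t$;
- one parallel to the plain edge at each position it skips in between.

There are $O(K)$ edges in total. Draw the vertices on a line, with the private edges from $s$ above it and those to $t$ below it. This is a plane drawing with $s$ and $t$ on the outer face. In the directed version, all edges point from left to right.

The path $Q(S)$ uses the switches in $S$, and plain edges everywhere else.

**The costs.** An edge between $v_p$ and $v_{p'}$, with $p<p'$, costs $D(p'-p)$ plus a *surcharge*. The surcharge is $0$ for a plain edge and $-d(e)$ for a switch $e$. Every other edge has surcharge $\eta=1/(n_0+3)$, except for the first edge of each frame path. Its surcharge is chosen to make the total on that path $M+1$ for the $U_i$, and $1$ for the others. A frame path has at most $n_0+2$ edges, so this surcharge is at least $\eta$.

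All costs are positive. With the reward of Definition 4, we have a counter game with $T=0$ and $c_0=D(n_0+2)$.

**The shortest path.** Suppose $\mathcal W=\mathcal W_w$, and let $(x,\alpha)$ be the solution of Lemma 1. It vanishes on the plain edges, so $Q(\emptyset)$ has length $c_0$.

A path that traverses some edge from right to left has length more than $c_0+2D-D$. A left-to-right path that uses an edge of positive surcharge becomes shorter when that edge is replaced by plain edges. So every shortest path is some $Q(S)$. By (2) and Lemma 1, the unique shortest path is $Q_w$, and its length is less than $c_0<\alpha$. By induction, the run passes through all of $\Lambda_K$.

Every path costs more than $c_0-D$, so $r>V+c_0-D$. The deficit of $Q_w$ is therefore more than $V-D$. Since $V\ge M=2^{K+3}D$, assertion 2 follows.

For the last statement, replace each long private edge by a sequence of private edges parallel to the plain edges it spans, dividing its surcharge equally. The argument is unchanged. ∎

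For comparison, the equal split leaves a deficit of at most $(1-1/m)V$ on a graph with $m$ edges. For large $K$, all these iterates are therefore less stable than the equal split.

**Theorem 3.** *There are instances of C-VPCG, C-EPCG$^D$ and C-VPCG$^D$ with $O(K)$ players, and initial families of $O(K)$ coalitions, for which the iteration bound and assertions 1 and 2 of Theorem 2 hold, with minimal winning coalitions in place of paths.*

*Proof.* It suffices to represent the simple game of Theorem 2 in each of the three forms. Let $G$ be its undirected graph.

Take the line graph of $G$, and add terminals adjacent to the edges at $s$ and to the edges at $t$, respectively. The VPCG of this graph is the EPCG of $G$.

Next, add an edge $st$ in the outer face of $G$ and take the planar dual. Delete the edge dual to $st$ and call its ends $s^*,t^*$. In the resulting graph $G^*$, a set of edges separates $s^*$ from $t^*$ exactly when the corresponding edges contain an $s$-$t$ path in $G$. So the EPCG$^D$ of $G^*$ is the EPCG of $G$. Applying the line graph construction to $G^*$ represents the same game as a VPCG$^D$. ∎

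**Corollary 1.** *The iteration bound of Theorem 2, from the initial family $\mathcal F$, persists under either of the following changes to the method.*

1. *Constraints that are slack at the current solution may be deleted.*
2. *Each iteration adds the $q$ shortest paths, for any $1\le q\le2^K$. Here the graph gets $2K$ more edges.*

*Proof.* (1) The proof of optimality and uniqueness for $w$ uses only the frame and the words $A_j,B_j$. By the definition of $\Lambda_K$, each of these words also belongs to the certificate of every word that lies strictly between it and $w$. So none of these constraints has been slack since it was added, and none is deleted.

(2) Insert $K$ new positions just before $t$, each with a plain edge and a parallel edge of surcharge $\eta/(2K)$. The last edge of every frame path spans these positions, and $c_0$ increases by $KD$.

The $2^K$ variants of $Q_w$ that differ only at the new positions are within $\eta/2$ of the shortest length. By Lemma 1 and $\eta\le1/3$, every other path is longer than $Q_w$ by at least $\eta$. So the iteration adds $Q_w$ and some of its variants. The later solutions of Lemma 1 vanish on the new edges, so they satisfy the constraints of these variants and remain the unique optima. ∎

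The *double oracle algorithm* for a zero-sum game maintains a set of pure strategies for each side. It computes an equilibrium of the restricted game and adds a best response for each side, until neither side can improve.

**Corollary 2.** *There are two-player zero-sum extensive-form games with perfect recall, and initial strategy sets, all of size polynomial in $K$, on which the double oracle algorithm needs at least $2^{K+1}-1$ iterations under every tie-breaking rule.*

*Proof.* Take the series of bundles from Theorem 2, and let $B$ be the number of bundles. An interceptor secretly chooses an edge $e$, and a fair coin is tossed. On heads, a passer is sent to a uniformly random bundle. On tails, the passer is sent to the bundle of $e$. The passer sees only the bundle and chooses an edge $f$ in it. On heads she pays the interceptor $2Bc_f$. On tails she pays $2V$ if $f=e$, and nothing otherwise.

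Her pure strategies are the $s$-$t$ paths. If the interceptor plays the distribution $x/V$, then the path $P$ pays $(x+c)(P)$ in expectation. Start with all edges for the interceptor and with $\mathcal F$ for the passer. The interceptor's equilibrium strategies in the restricted game are then the optimal solutions of $\mathrm{LP}(\mathcal W)$, divided by $V$. The passer's best responses are the shortest paths. Theorem 2 applies. ∎

## 5 Ties in path coalitional games without costs

When $c=0$ and $r=1$, the length of a run from a cold start can be decided entirely by tie-breaking. In particular, no statement like Theorem 1 holds for EPCGs without costs.

**Proposition 1.** *For every EPCG without costs, some run from a cold start stops after $c_E$ iterations, where $c_E$ is the size of a minimum $s$-$t$ cut. For every $K\ge2$, there is an EPCG without costs that has $K(K+1)$ edges and a run from a cold start with at least $2^K$ iterations.*

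*Proof.* Take edge-disjoint paths $P_1,\dots,P_{c_E}$, and start from $P_1$. When $\mathcal W=\{P_1,\dots,P_i\}$, the optimum is $1/i$ and every optimal payoff is supported on these paths. So for $i<c_E$ the path $P_{i+1}$ has length zero and may be added. For $i=c_E$, the uniform payoff on a minimum cut is optimal, and the method stops with it.

For the second claim, take $K$ bundles in series, each with $K+1$ edges. Let $P_j$ use the $j$-th edge of every bundle, and let $e_j$ be its edge in bundle $j$. Generate $P_1,\dots,P_K$ as above.

Now go through the sets $Z\subseteq\{1,\dots,K\}$ in order of nondecreasing size. Give $1/K$ to $e_j$ for $j\in Z$, and give $1/K$ to another edge of $P_j$ for $j\notin Z$. Let $Q_Z$ use $e_j$ in each bundle $j\notin Z$, and the $(K+1)$-st edge in each other bundle. Every earlier $Q_{Z'}$ has length $|Z\setminus Z'|/K\ge1/K$, so this payoff is optimal. The path $Q_Z$ has length zero and may be added. ∎

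## 6 Conclusion

The oracle of Aziz and Sørensen suffices for the ellipsoid method, but it does not give a polynomial bound for plain constraint generation under any tie-breaking rule. This remains so when the oracle is a shortest path or minimum cut computation and the initial family is prescribed.

Our two constructions have complementary restrictions. Theorem 1 starts cold but lets a player own four edges, while Theorem 2 has one edge per player but prescribes the initial paths. We do not know whether both restrictions can be removed at once. The results also leave open the behaviour of stabilized methods, which query the oracle at points other than an optimum of the restricted program.
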